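# The Covering Number of a Random POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory needed to plan in a Partially Observable Markov Decision Process (POMDP) is controlled by the covering number of its reachable beliefs. General bounds on this number are exponential in the number of states. We ask how large it is for a sparse random POMDP with a uniform prior, and find a threshold. Let $\beta$ be the product of the number of observations, the largest transition weight and the largest emission probability. If $\beta<1$, then with high probability the filter forgets at an exponential rate along every history of every length. The covering number is then bounded independently of the number of states, and we determine its exact exponent in the accuracy. If $\beta>1$, it is at least a power of the number of states, with probability bounded away from zero. Below the threshold we also obtain a fully polynomial approximation scheme for planning, for all rewards and initial beliefs.

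## 1 Introduction

An agent that cannot see the state of its environment acts on a belief, which is a distribution over states. Online planners grow a tree of future beliefs and keep it small by letting one belief stand in for its neighbours. Their cost therefore depends on how many representatives the reachable beliefs require.

Grover and Dimitrakakis (2021) let the representatives become sparser with depth, and bound the resulting memory in terms of the POMDP parameters. Their bound is exponential in the number of states. Yet their planner performs well on random POMDPs with up to 100 states using a mesh of $1/5$, and its performance varies with the sparsity of the model. This suggests a question: *what is the covering number of a random POMDP?*

Their benchmark has as many observations as states. We study the sparse regime, where the numbers of successors and observations stay fixed as the state space grows. Here a single transition does not mix the state, and a single observation does not locate it.

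### 1.1 Related work

Hsu, Lee and Rong (2007) showed that planning takes time polynomial in the covering number of the reachable beliefs. Zhang, Littman and Chen (2012) estimated this number on benchmarks.

Other guarantees assume one-step mixing or contraction (McAllester and Singh, 1999; Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026). Quasipolynomial planning is known under observability (Golowich, Moitra and Rohatgi, 2022) and decodability (Dobson, Jog and Shiu, 2026). In our model the Dobrushin overlap coefficient of the transitions is zero and the emission matrix has bounded rank. Below the threshold, no history identifies the state.

The closest technical work is that of Bordenave, Caputo and Salez (2018, 2019) on sparse random Markov chains, which have one action and no observations. We borrow two ideas from it: describing a distribution by a martingale on a tree of predecessors, and joining forward and backward walks by fresh random edges. We must additionally control all products of several dependent matrices at once. Carayol et al. (2025) study the determinization of random automata, which concerns supports of beliefs. Supports do not detect our threshold (Section 5).

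Our forgetting rate has the form of the free energy of a polymer on a tree (Derrida and Spohn, 1988) and of the soft-covering exponent (Yagli and Cuff, 2019).

**Contributions:**

1. We prove that a sparse random POMDP with $\beta<1$ forgets uniformly over all histories.
2. We bound its covering number independently of the number of states, with matching upper and lower exponents.
3. We show that this fails whenever $\beta>1$.
4. We turn the covers into a polynomial-time planner.

**Organization.** Section 2 defines the model. Section 3 sketches the argument, states the results and proves them. Section 4 gives the planner and Section 5 gives examples.

## 2 Setting

### 2.1 Model Definition

The states are $S=\{1,\dots,n\}$. Fix an action set with $|A|\ge2$, an observation set $O$ of size $q$, and an integer $k\ge2$. Write $Q=|A|q$.

Fix also the laws of two independent random probability vectors, $\mathbf p$ on $\{1,\dots,k\}$ and $\mathbf z$ on $O$. We take $\mathbf p$ to be exchangeable. The coordinates of $\mathbf z$ are identically distributed, and no two are almost surely equal.

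**Definition 1 (Random POMDP).** Make the following choices independently.

- Each state $s$ draws its emission row $Z(\cdot|s)$ from the law of $\mathbf z$.
- Each pair $(s,a)$ has $k$ edges with tail $s$ and action $a$. Their probabilities $(p_e)$ are drawn from the law of $\mathbf p$.
- Each edge $e$ draws a uniform head $e^+\in S$. Its tail is denoted $e^-$.

Then $T(s'|s,a)$ is the sum of $p_e$ over the edges of $(s,a)$ with head $s'$. The initial belief $b_0$ is uniform.

Put $\xi=qp_1z_1$ and define

$$\beta=\operatorname{ess\,sup}\xi,\qquad \phi(\theta)=k\,\mathbb E\,\xi^\theta,\qquad \rho=\min_{1\le\theta\le2}\phi(\theta)^{1/\theta}.$$

Since $\phi(1)=1$, we have $\beta\ge1/k$ and $\rho\le\sqrt\beta$.

"With high probability" (whp) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ depend only on $A,O,k$ and the two laws, and may change between occurrences.

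### 2.2 Equations

A *letter* is a pair $\sigma=(a,o)$, and a history is a *word* $w=\sigma_1\cdots\sigma_t$. Set

$$M_\sigma(s,s')=q\,T(s'|s,a)Z(o|s'),\qquad M_w=M_{\sigma_1}\cdots M_{\sigma_t}.$$

A walk $e_1,\dots,e_t$ *follows* $w$ if each $e_i$ has action $a_i$. Its *weight* is $\prod_i qp_{e_i}Z(o_i|e_i^+)$, and each factor is at most $\beta$. Thus $M_w(s,s')$ is the total weight of the walks from $s$ to $s'$ that follow $w$.

Beliefs are row vectors. From belief $b$, the actions of $w$ produce its observations with probability $q^{-t}bM_w\mathbf 1$, and the posterior is $bM_w/(bM_w\mathbf 1)$. We write

$$x_w=b_0M_w,\qquad b_w=x_w/\|x_w\|_1 .$$

### 2.3 Cover sets and covering number

The reachable set is $\mathcal B=\{b_w:x_w\ne0\}$, with no limit on the length of $w$. Its covering number $\mathcal N(\epsilon)$ is the least number of closed $\ell_1$ balls of radius $\epsilon$, centred in $\mathcal B$, that cover it.

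## 3 Analysis

For short words, $nx_w(s)$ behaves like a martingale on a branching tree. The convergence rate of this martingale gives the exponent.

The tree approximation stops at depth of order $\log n$. Beyond that depth, a well-chosen history might slowly concentrate the belief on a few states. For $\beta<1$ we exclude this by showing that every product of a suitable logarithmic length is nearly of rank one. For $\beta>1$ we show that such concentration can occur.

### 3.1 Main Result

**Theorem 1.** *Let $\beta<1$, fix $\eta>0$, and set*

$$D=\frac{\log(|A||O|)}{\log(1/\rho)} .$$

*The following hold whp.*

*(a) The belief $b_w$ is defined for every word, and for all words $u,w$,*

$$\|b_{uw}-b_w\|_1\le C\min\{\rho^{|w|}+n^{-c},\ e^{-c|w|}\}. \tag{1}$$

*(b) For all $0<\epsilon\le1$, we have $\mathcal N(\epsilon)\le C\epsilon^{-C}$. For all $n^{-c}\le\epsilon\le1$,*

$$c_\eta\,\epsilon^{-D+\eta}\le\mathcal N(\epsilon)\le C\epsilon^{-D},$$

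*where $c_\eta>0$ does not depend on $n$ or $\epsilon$.*

So the exponent $|S|$ of a grid bound is replaced by the constant $D$. The threshold $1$ cannot be raised.

**Theorem 2.** *Let $\beta>1$. There are $\epsilon_0,c>0$ such that*

$$\liminf_{n\to\infty}\Pr\big(\mathcal N(\epsilon_0)\ge n^c\big)>0 .$$

### 3.2 Proofs

Let $\tau=\lfloor\log n/(20\log(2kQ))\rfloor$, so that $(2kQ)^\tau\le n^{1/20}$. We write $X\lesssim Y$ for $X\le(\log n)^CY$. Lemma 1 holds for every $\beta$, and Lemmas 2–5 assume $\beta<1$.

The *forward exploration* from $s$ along $w$ builds a tree with generation zero $\{s\}$. To form generation $j$, examine in turn the edges with action $a_j$ that leave generation $j-1$. If the head is new, the edge and its head join the tree. Otherwise the edge is *surplus*. The *backward exploration* is the same, except that it reads $w$ from the right and examines entering edges.

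**Lemma 1.** *Whp no exploration along a word of length at most $\tau$ has two surplus edges. Consequently, for $|w|\le\tau$, at most $|w|+1$ walks following $w$ lead from one given state to another.*

*Proof.* Two surplus edges and the tree paths to their endpoints form a connected subgraph with at most $4\tau+2$ edges and more edges than vertices. Ignoring directions, a minimal such subgraph is a path with an extra edge from each end to a vertex of the path. There are $O(\tau^3)$ shapes. Choosing the vertices, and the direction and identity of each edge, bounds the expected number of copies by

$$O(\tau^3)(2k|A|)^{4\tau+2}/n=o(1).$$

Walks inside the forward tree have distinct endpoints. All other walks from the root share one initial segment, which ends with the surplus edge, and then follow a proper suffix of $w$. Induction on $|w|$ gives the count. $\square$

**Lemma 2.** *Whp all row and column sums of $M_w$ are at most $\log^4n$ for all $|w|\le\tau$. By submultiplicativity, they are $\lesssim1$ for words of length $O(\log n)$.*

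*Proof.* Consider a branching process in which the children of an individual carry weights $\xi_i\le\beta'<1$. Suppose that $Y=\sum_i\xi_i$ has mean one and that $\mathbb Ee^{\lambda Y}\le e^{\lambda+C_0\lambda^2}$ for $0\le\lambda\le1$, where $C_0\ge1$. Let $W_t$ be the sum, over generation $t$, of the products of weights along ancestral lines. With $C_1=4C_0/(1-\beta')$,

$$\mathbb Ee^{\lambda W_t}\le e^{\lambda+C_1\lambda^2}\qquad(0\le\lambda\le1/C_1). \tag{2}$$

Indeed $W_0=1$. Conditioning on the first generation and using $\sum\xi_i^2\le\beta'Y$ gives the inductive step

$$\mathbb Ee^{\lambda W_{t+1}}\le\mathbb Ee^{(\lambda+C_1\beta'\lambda^2)Y}\le e^{\lambda+C_1\beta'\lambda^2+4C_0\lambda^2}.$$

A forward exploration tree embeds in such a process with $k$ children per individual.

Now run a backward exploration, stopping if it has seen $\sqrt n$ states. Given the past, each undiscovered edge with the relevant action enters the current state independently, with probability at most $1/(n-\sqrt n)$. Tree edges have distinct tails, so their probabilities are independent copies of $p_1$. The tree therefore embeds in a process with $\mathrm{Bin}(kn,1/(n-\sqrt n))$ children. Dividing its weights by $n/(n-\sqrt n)$ makes $\mathbb EY=1$, and changes $W_t$ by a factor $1+o(1)$ for $t\le\tau$.

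In both cases $Y$ is at most the number of children, so $C_0$ can be chosen independently of $n$. Applying (2) with equal weights shows that the stopping rule is triggered with probability at most $e^{-c\log^2n}$. Applying it with the true weights, and taking a union bound, shows that whp the full-length walks of every exploration tree have total weight at most $2\log^2n$.

As in Lemma 1, the remaining walks share one segment, of weight at most one, and then follow a shorter word. By induction every row and column sum is at most $2(\tau+1)\log^2n$. $\square$

The next lemma is the main step. It uses a random colouring to decouple the middle edge of a walk from the rest.

**Lemma 3.** *There is a length $L$ with $\tau\le L=O(\log n)$ such that whp, for every word $w$ of length $L$ and every row vector $f$,*

$$fM_w\mathbf 1=0\quad\Longrightarrow\quad\|fM_w\|_1\le n^{-c}\|f\|_1 .$$

*Proof.* Put $\kappa=\log(1/\beta)/(20\log(2kQ))\le1/20$ and $\delta=n^{-\kappa^2}$. Define

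$$t_0=2\tau,\qquad t_{i+1}=2t_i+1,\qquad J=\lceil\kappa^{-2}\rceil,\qquad L=t_{J+1}.$$

All words in this proof have length at most $L$. Let $\mu(t)$ be the largest entry of any $M_w$ with $|w|=t$. Lemma 1 gives $\mu(t)\le(t+1)\beta^t$ for $t\le\tau$. Lemma 2 gives $\mu(t')\lesssim\mu(t)$ for $t'\ge t$. In particular, $\mu(t)\lesssim n^{-\kappa}$ for $t\ge\tau$.

*Step 1: returns are rare.* We claim that if $|v|\ge1$ and $|u|+|v|\ge2\tau$, then for every state $s$,

$$\sum_rM_u(s,r)M_v(r,r)\lesssim\delta,\qquad\sum_rM_v(r,r)M_u(r,s)\lesssim\delta. \tag{3}$$

Let $F$ be the set of states on directed cycles of length at most $\kappa\tau$. Then $\mathbb E|F|\le\sum_{1\le j\le\kappa\tau}(k|A|)^j\le n^{\kappa/20}$, so whp $|F|\le n^{\kappa/2}$.

If $|v|>\kappa\tau$, then $M_v(r,r)\lesssim\beta^{\kappa\tau}\lesssim\delta$, and Lemma 2 gives (3). Otherwise only $r\in F$ contribute, and $|u|\ge\tau$. Both sums are then $\lesssim|F|n^{-\kappa}\le\delta$.

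*Step 2: decoupling.* Let $t\in\{t_0,\dots,t_J\}$ and $w=u\sigma v$, where $|u|=|v|=t$ and $\sigma=(a,o)$. Fix states $s,s'$ and set

$$g(r)=M_u(s,r),\qquad g'(r)=qZ(o|r)M_v(r,s').$$

Sums over $e$ below range over edges with action $a$. We compare

$$X=M_w(s,s')=\sum_eg(e^-)p_e\,g'(e^+)\qquad\text{with}\qquad P=\frac1n\sum_eg(e^-)p_e\sum_rg'(r).$$

As a function of $(s,s')$, $P$ is a nonnegative matrix $P_w$ of rank at most one. Lemma 2 gives $P\lesssim1/n$.

Colour all edges independently and uniformly with $B=\lceil1/\delta\rceil$ colours. Define $g_j,g_j'$ like $g,g'$, but count only walks that avoid colour $j$. Put

$$X_j=\sum_{e\text{ of colour }j}g_j(e^-)p_e\,g'_j(e^+),\qquad P_j=\frac1n\sum_{e\text{ of colour }j}g_j(e^-)p_e\sum_rg'_j(r).$$

Condition on everything except the heads of the edges of colour $j$. This fixes $g_j$ and $g'_j$. Then $X_j$ has mean $P_j$ and is a sum of independent terms in $[0,m_j]$, where $m_j=\max g_j\cdot\max g_j'$. By Bernstein's inequality,

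$$|X_j-P_j|\le\sqrt{2P_jm_j}\,\log n+m_j\log^2n \tag{4}$$

except with probability $2e^{-\log^2n}$.

There are polynomially many choices of $(w,s,s',j)$. So whp the POMDP is such that at least half of the colourings satisfy (4) for all of these choices. Fix such a POMDP, satisfying also the earlier estimates. We have $m_j\le q\mu(t)^2$ and $\sum_jP_j\le P$. By Cauchy–Schwarz, those colourings satisfy

$$\sum_j|X_j-P_j|\lesssim\mu(t)\sqrt{B/n}+B\mu(t)^2\lesssim\delta\mu(t). \tag{5}$$

*Step 3: the discarded weight.* Both $X$ and $P$ are sums over triples consisting of a first walk following $u$, an edge $e$ leaving its endpoint, and a second walk following $v$. In $X$ the second walk starts at $e^+$. In $P$ it starts anywhere, and the triple carries a factor $1/n$.

The sums $\sum_jX_j$ and $\sum_jP_j$ discard exactly those triples in which one of the two walks uses the colour of $e$. If neither walk contains $e$ itself, this has probability at most $2t/B$. There are three other cases.

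- *The first walk contains $e$.* It then visits its endpoint twice. By (3), these triples contribute $\lesssim\delta\mu(t)$ to $X$ and $\lesssim\delta/n$ to $P$.
- *In $X$, the second walk has $e$ as its $i$th edge.* It then returns to its start at time $i$, and the walk and $i$ determine $e$. Since $g(e^-)p_e\le\mu(t)$, (3) bounds the contribution by $\lesssim\delta\mu(t)$.
- *In $P$, the second walk contains $e$.* Each second walk allows at most $t$ choices of $e$. The contribution is $\lesssim\mu(t)/n\lesssim\delta/n$.

Recall that $X\lesssim\mu(t)$. Hence the nonnegative quantity $(X-\sum_jX_j)+(P-\sum_jP_j)$ has mean $\lesssim\delta(\mu(t)+1/n)$ over colourings. It is at most three times its mean for at least two thirds of the colourings, and one of these also satisfies (5). Since $X$ and $P$ do not depend on the colouring,

$$|M_w(s,s')-P_w(s,s')|\lesssim\delta\,(\mu(t)+1/n). \tag{6}$$

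*Step 4: iteration.* By (6), $\mu(t_{i+1})\lesssim1/n+\delta\mu(t_i)$. As $J$ is constant and $\delta^J\le1/n$, we get $\mu(t_J)\lesssim1/n$. One more application of (6) shows that, for $|w|=L$, the entries of $E_w=M_w-P_w$ are $\lesssim\delta/n$ in absolute value.

The entries of $fP_w$ all have the same sign. If $fM_w\mathbf 1=0$, then $\|fP_w\|_1=|fE_w\mathbf 1|$. Therefore $\|fM_w\|_1\le2\|fE_w\|_1\lesssim\delta\|f\|_1$. $\square$

We next treat short words. Let $\mathbb T$ be the following random rooted tree. Each vertex has an independent emission row distributed as $\mathbf z$. For each action, it has $\mathrm{Poisson}(k)$ entering edges from new vertices, and each edge carries an independent copy of $p_1$. Let $W_w$ be the total weight of the walks that follow $w$ and end at the root. It has mean one and satisfies (2).

**Lemma 4.** *Whp, for all words $w,w'$ of length at most $\tau$,*

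$$\big|\|x_w-x_{w'}\|_1-\mathbb E|W_w-W_{w'}|\big|\le n^{-1/20},\qquad\big|\|x_w\|_1-1\big|\le n^{-1/20}.$$

*Proof.* Explore backward to depth $\tau$ from two distinct states, using all actions. Suppose at most $n^{1/3}$ states have been seen. The number of edges with a given action entering the current state is then binomial, and within total variation $O(n^{-2/3})$ of $\mathrm{Poisson}(k)$. Their tails are new and distinct except with probability $O(n^{-2/3})$.

Two copies of $\mathbb T$ cut at depth $\tau$ have expected size $O(n^{1/20})$. By Markov's inequality, the two neighbourhoods can therefore be coupled with independent copies of $\mathbb T$ with failure probability $O(n^{-1/4})$.

Consider the average over $s$ of $\min\{\log^4n,\ n|x_w(s)-x_{w'}(s)|\}$. On the event of Lemma 2 it equals $\|x_w-x_{w'}\|_1$. By the coupling and (2), its mean differs from $\mathbb E|W_w-W_{w'}|$ by $\lesssim n^{-1/4}$, and its variance is $\lesssim n^{-1/4}$.

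Chebyshev's inequality gives failure probability $\lesssim n^{-3/20}$ for each of the $O(n^{1/10})$ pairs of words. The second claim is proved in the same way, with $x_{w'}$ and $W_{w'}$ replaced by zero. $\square$

**Lemma 5.** *Let $0<\rho_1<\rho$. There is $c_1>0$ such that, for all words $u,u',w$ and distinct letters $\sigma,\sigma'$,*

$$\mathbb E|W_{\sigma w}-W_w|\le C\rho^{|w|},\qquad\mathbb E|W_{u\sigma w}-W_{u'\sigma'w}|\ge c_1\rho_1^{|w|}.$$

*Proof.* Let $\ell=|w|$. For a vertex $r$ at depth $\ell$ whose walk to the root follows $w$, let $\xi_r$ be the weight of that walk. The positive $\xi_r$ form generation $\ell$ of a weighted branching process whose law does not depend on $w$. Put $G_\ell(\theta)=\sum_r\xi_r^\theta$, so that $\mathbb EG_\ell(\theta)=\phi(\theta)^\ell$.

We have $W_{\sigma w}=\sum_r\xi_rW^r_\sigma$, where $W^r_\sigma$ is computed in the subtree at $r$. These subtrees are independent copies of $\mathbb T$, independent of $(\xi_r)$. Conditional Cauchy–Schwarz and Jensen's inequality give, for $1\le\theta\le2$,

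$$\mathbb E|W_{\sigma w}-W_w|\le C\,\mathbb EG_\ell(2)^{1/2}\le C\,\mathbb EG_\ell(\theta)^{1/\theta}\le C\phi(\theta)^{\ell/\theta}.$$

This proves the upper bound.

For the lower bound, $W_\sigma-W_{\sigma'}$ has mean zero and a finite fourth moment. It is not almost surely zero. If the actions differ, the root may have entering edges for only one of them. If they agree, this follows from the assumption on $\mathbf z$.

Given $(\xi_r)$, the variable $Y=W_{\sigma w}-W_{\sigma'w}$ thus has second moment at least $cG_\ell(2)$ and fourth moment at most $CG_\ell(2)^2$. Apply $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$ conditionally. Averaging out the subtrees rooted at depth $\ell+1$ turns $W_{u\sigma w}-W_{u'\sigma'w}$ into $Y$, so

$$\mathbb E|W_{u\sigma w}-W_{u'\sigma'w}|\ge\mathbb E|Y|\ge c\,\mathbb EG_\ell(2)^{1/2}.$$

Let $\Lambda=\log\phi$. We use the theorem of Biggins (1977), in the form given by Lyons (1997): if $\mathbb E[G_1(\theta)\log^+G_1(\theta)]<\infty$ and $\theta\Lambda'(\theta)<\Lambda(\theta)$, then the martingale $e^{-\ell\Lambda(\theta)}G_\ell(\theta)$ converges almost surely to a limit of mean one. The moment condition holds because $G_1(\theta)$ is bounded by a Poisson variable.

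The function $\theta\Lambda'-\Lambda=\theta^2(\Lambda/\theta)'$ is nondecreasing. It is negative at $1$, since $\Lambda'(1)\le\log\beta$. So the theorem applies on $[1,\theta_*)$, where $\theta_*\in(1,2]$ is the smallest minimizer of $\Lambda(\theta)/\theta$ on $[1,2]$.

Take $1\le\theta_1<\theta_2<\theta_*$. With positive probability, $G_\ell(\theta_2)e^{-\ell\Lambda(\theta_2)}$ stays bounded away from zero and $G_\ell(\theta_1)e^{-\ell\Lambda(\theta_1)}$ stays bounded. By convexity,

$$\log G_\ell(2)\ge\log G_\ell(\theta_2)+(2-\theta_2)\frac{\log G_\ell(\theta_2)-\log G_\ell(\theta_1)}{\theta_2-\theta_1}.$$

Letting $\ell\to\infty$ and then $\theta_1,\theta_2\uparrow\theta_*$ gives

$$\liminf_\ell\frac2\ell\log\mathbb EG_\ell(2)^{1/2}\ge\Lambda(\theta_*)+(2-\theta_*)\Lambda'(\theta_*)=2\log\rho .$$

The equality holds because either $\theta_*=2$ or $\Lambda'(\theta_*)=\Lambda(\theta_*)/\theta_*$. $\square$

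**Proof of Theorem 1.** Work on the events of Lemmas 2–4.

*Words of length at most $2L$.* For $|w|<\tau$, Lemmas 4 and 5 give

$$\|x_{\sigma w}-x_w\|_1\le C\rho^{|w|}+n^{-1/20}.$$

For $\tau\le|w|\le2L$, write $w=w_1w_2$ with $|w_1|=\tau-1$. Then $x_{\sigma w}-x_w=(x_{\sigma w_1}-x_{w_1})M_{w_2}$, which has norm at most $n^{-c}$ by Lemma 2.

Telescoping gives $\|x_{uw}-x_w\|_1\le C\rho^{|w|}+n^{-c}$ for $|uw|\le2L$. Lemma 4 controls $\|x_w\|_1$ for $|w|\le\tau$, and a longer word can be compared with its suffix of length $\tau$. Hence

$$\big|\|x_{uw}\|_1-1\big|\le n^{-c},\qquad\|b_{uw}-b_w\|_1\le C\rho^{|w|}+n^{-c}\qquad(|uw|\le2L). \tag{7}$$

*Contraction.* For a row vector $f$, put $\Pi_uf=f-(f\mathbf 1)b_u$. Suppose $|w|=L$ and $b_uM_w\mathbf 1\ge1/2$. The vector

$$f'=f-\frac{fM_w\mathbf 1}{b_uM_w\mathbf 1}\,b_u$$

satisfies $f'M_w=\Pi_{uw}(fM_w)$ and $f'M_w\mathbf 1=0$. It is unchanged when $f$ is replaced by $\Pi_uf$, so $\|f'\|_1\lesssim\|\Pi_uf\|_1$ by Lemma 2. Lemma 3 gives

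$$\|\Pi_{uw}(fM_w)\|_1\le\tfrac12n^{-c}\|\Pi_uf\|_1. \tag{8}$$

If also $b_{u'}M_w\mathbf 1\ge1/2$, taking $f=b_{u'}$ yields

$$\|b_{u'w}-b_{uw}\|_1\le n^{-c}\|b_{u'}-b_u\|_1. \tag{9}$$

*All words.* We show by induction on $|u|$ that $b_u$ is defined and that $b_uM_w\mathbf 1\ge1/2$ for all $|w|=L$. If $|u|\le L$, then $b_uM_w\mathbf 1=\|x_{uw}\|_1/\|x_u\|_1\ge3/4$ by (7).

Otherwise write $u=u_1u_2$ with $|u_2|=L$. Apply the induction hypothesis to $u_1$ and to the empty word. It shows that $b_u$ is defined and, by (9), that $\|b_u-b_{u_2}\|_1\le2n^{-c}$. By Lemma 2, $b_uM_w\mathbf 1\ge b_{u_2}M_w\mathbf 1-1/4\ge1/2$. This completes the induction.

So (8) and (9) hold for all $u,u'$. Iterating (9),

$$\|b_{uw}-b_w\|_1\le2n^{-c\lfloor|w|/L\rfloor}.$$

Since $L=O(\log n)$, this gives (1) for $|w|\ge L$. For $|w|<L$, shorten $uw$ to its last $L$ letters if necessary, at cost $2n^{-c}$, and apply (7). In this range $n^{-c}\le e^{-c'|w|}$ for a constant $c'>0$, so both bounds in (1) follow.

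*Covering.* By (1), the at most $2Q^\ell$ beliefs $b_w$ with $|w|\le\ell$ cover $\mathcal B$ with radius $C\min\{\rho^\ell+n^{-c},e^{-c\ell}\}$. This gives both upper bounds in (b).

For the lower bound, choose $\rho_1\in(\rho/2,\rho)$ with $\log Q/\log(1/\rho_1)\ge D-\eta$. Apply Lemma 5 at the last position where two words differ. With Lemma 4, it shows that distinct words of length $\ell\le\tau$ have beliefs at distance at least $c_1\rho_1^\ell-3n^{-1/20}$.

Take the largest $\ell\ge0$ with $c_1\rho_1^\ell\ge5\epsilon$. If there is none, the bound is trivial. For $\epsilon\ge n^{-c}$ with $c$ small, we have $\ell\le\tau$ and $n^{-1/20}<\epsilon$. The distances then exceed $2\epsilon$, so $\mathcal N(\epsilon)\ge Q^\ell\ge c_\eta\epsilon^{-D+\eta}$. $\square$

**Proof of Theorem 2.** Fix $y\in(1,\beta)$ and a letter $\sigma=(a,o)$. With probability at least $p_0=1-e^{-\Pr(\xi\ge y)}>0$, some state has a loop with action $a$ and weight at least $y$ under $\sigma$. In that case $m_t=\|x_{\sigma^t}\|_1$ is at least $y^t/n$, so

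$$\sum_ty^{-t}m_t=\infty. \tag{10}$$

We first find a reachable belief with a large atom. Consider only edges with action $a$. The *damped weight* of a walk of length $t$ is $y^{-t}$ times its weight under $\sigma^t$. For a constant $j_0$, define:

- $F$, the set of states on cycles of length at most $j_0$;
- $Y$, the total damped weight of rooted simple cycles longer than $j_0$;
- $U$, the total damped weight of self-avoiding walks that meet $F$ at their start and nowhere else.

Counting cycles, and cycles with an attached path, gives

$$\mathbb EY\le\sum_{j>j_0}y^{-j},\qquad\mathbb EU\le\sum_{j\le j_0}k^j\sum_{i\ge0}y^{-i}.$$

Choose $j_0$ and then $U_0\ge1$ so that $\Pr(Y>1/2)+\Pr(U>U_0)\le p_0/2$. With probability at least $p_0/2-o(1)$, we then have (10), $Y\le1/2$, $U\le U_0$ and the conclusion of Lemma 1.

Given a walk, repeatedly erase the first cycle that it closes. This produces a self-avoiding walk and a sequence of rooted simple cycles. The map is injective, since each cycle is reinserted at the first visit to its root.

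Hence the walks that meet $F$ only at their start have total damped weight at most $U/(1-Y)\le2U_0$. Likewise, the walks that avoid $F$ have finite total damped weight $U'$. Splitting all other walks at their last visit to $F$ gives, for every $N$,

$$\sum_{t\le N}y^{-t}m_t\le U'+2U_0\sum_{t\le N}y^{-t}m_t\max_sb_{\sigma^t}(s).$$

By (10), there are $t$ and $s$ with $b_{\sigma^t}(s)\ge\epsilon_0$, where $\epsilon_0=1/(4U_0)$.

Start from this belief. For each action sequence $\mathbf a\in A^\tau$, let $S_{\mathbf a}$ be the set of endpoints of walks from $s$ with those actions. After playing $\mathbf a$, the state lies in $S_{\mathbf a}$ with probability at least $\epsilon_0$. So some reachable posterior gives $S_{\mathbf a}$ mass at least $\epsilon_0$, and a centre within $\epsilon_0$ of that posterior gives it mass at least $\epsilon_0/2$.

By Lemma 1, each state lies in at most $\tau+1$ of these sets. One centre therefore serves at most $2(\tau+1)/\epsilon_0$ action sequences, and

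$$\mathcal N(\epsilon_0)\ge\frac{\epsilon_0|A|^\tau}{2(\tau+1)}\ge n^c.\qquad\square$$

## 4 Shrinking Window Planner

We now combine (1) with the depth-dependent tolerances of Grover and Dimitrakakis (2021). Rewards lie in $[0,R_{\max}]$ and the discount is $\gamma\in(0,1)$. Both may be chosen after seeing the POMDP. For $0<\epsilon\le1$, put

$$h=\lceil\log_\gamma(\epsilon/2)\rceil,\qquad\epsilon_d=\frac{\epsilon}{2h\gamma^d}.$$

Let $\ell_d$ be the least length for which the right side of (1) is at most $\epsilon_d$.

**Building the tree.** A node is a word $w$ and represents $b_w$. The root is the current history. For each letter $\sigma$, a node $w$ at depth $d-1$ has the child $w\sigma$, cut to its last $\ell_d$ letters if it is longer. Equal words at the same depth are merged, so no nearest-neighbour search is needed.

**Calculating the value.** Nodes at depth $h$ have value zero. Every other node performs a Bellman backup, using the rewards and observation probabilities of its own belief and the values of its children.

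**Theorem 3.** *Let $\beta<1$. Whp the following hold for all rewards, $\gamma$ and $\epsilon$.*

*(a) At every root in $\mathcal B$, the planner computes the optimal value $V^*$ to within $\epsilon R_{\max}/(1-\gamma)$, using at most $Ch(h/\epsilon)^C$ nodes. If $\epsilon/h\ge n^{-c}$, it uses at most $Ch(h/\epsilon)^{D_\gamma}$ nodes, where*

$$D_\gamma=\frac{\log(|A||O|)}{\log(1/(\gamma\rho))}.$$

*(b) At every belief $b$, reachable or not, the same accuracy is attainable in $(nh/\epsilon)^C$ arithmetic operations.*

*Proof.* (a) Put $V_{\max}=R_{\max}/(1-\gamma)$. The function $V^*$ is a supremum of linear functions with coefficients in $[0,V_{\max}]$, so it is $V_{\max}$-Lipschitz. The largest error $E_d$ at depth $d$ therefore satisfies

$$E_{d-1}\le\gamma(E_d+V_{\max}\epsilon_d),\qquad E_h\le V_{\max}.$$

Thus $E_0\le V_{\max}(\gamma^h+\sum_{d=1}^h\gamma^d\epsilon_d)\le\epsilon V_{\max}$.

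Depth $d$ has at most $Q^j$ nodes, where $j=\min(d,\ell_d)$. If $j\ge1$, minimality of $\ell_d$ gives $Ce^{-c(j-1)}>\epsilon_d\ge\epsilon/(2h)$, which yields the first count. When $\epsilon/h\ge n^{-c}$ with $c$ small enough, minimality also gives $\rho^j\ge c\epsilon_d$. Then $(\gamma\rho)^j\ge c\gamma^d\epsilon_d\ge c\epsilon/h$, which yields the second count.

(b) Iterating (8) gives $\|\Pi_w(bM_w)\|_1\le2n^{-cj}$ for all $|w|=jL$. Take the least $j$ for which this is at most $\epsilon/2$. Expand the exact tree from $b$ to depth $jL$, which takes $(n/\epsilon)^C$ nodes. Give leaf $w$ the estimate of $V^*(b_w)$ from (a), with accuracy parameter $\epsilon/2$.

The probability of leaf $w$, multiplied by the distance from its true posterior to $b_w$, is $q^{-jL}\|\Pi_w(bM_w)\|_1$. A deterministic policy has at most $q^{jL}$ leaves, so the expected distance is at most $\epsilon/2$. The expected leaf error is then at most $\epsilon V_{\max}$ under every such policy. Maximizing over policies preserves this bound. $\square$

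The full lookahead tree has exponent $\log(|A||O|)/\log(1/\gamma)$. In the node count, shrinking windows replace the discount $\gamma$ by $\gamma\rho$.

## 5 Examples

Take two actions and $p_i=1/k$. Give each state a uniformly random label in $O$. The sensor reports this label with probability $\alpha>1/q$, and otherwise reports one of the other labels uniformly. Then $\beta=q\alpha/k$. The table evaluates our formulas and is not a simulation.

| $k$ | $q$ | $\alpha$ | $\beta$ | $D$ | $D_{0.95}$ | Full-tree exponent, $\gamma=0.95$ |
|---|---|---|---|---|---|---|
| 8 | 2 | 1 | 0.25 | 2 | 1.9 | 27.0 |
| 2 | 3 | 0.6 | 0.9 | 8.6 | 6.9 | 34.9 |
| 2 | 3 | 0.7 | 1.05 | Theorem 2 applies | – | 34.9 |

The last two rows lie on opposite sides of the threshold $\alpha=2/3$. On the same graph, they have identical belief supports after every history.

The last row also has $\phi(2)\approx0.80<1$, so the tree martingale still converges exponentially. The local analysis alone would therefore predict the wrong threshold.

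## 6 Conclusion

When $\beta<1$, the reachable beliefs of a sparse random POMDP have covering exponent $D$ down to polynomially small scales, however many states there are. When $\beta>1$, a single heavy loop can make the covering number polynomially large.

We have not treated $\beta=1$. For $\beta>1$ we have not determined the limiting probability in Theorem 2, or whether planning remains polynomial. Our constants are large and the results are asymptotic, so they give no numerical guarantee for models with 100 states.
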